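# A Convergence Proof by Reflections for Over-Relaxation in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Leland and Rollett on asynchronous over-relaxation (AOR). The matrix is real symmetric or complex Hermitian and positive definite. Each sweep relaxes every unknown once, using current values, in an order that may change from sweep to sweep. The theorem states that this iteration converges if and only if $0<\omega<2$. We write each relaxation as a weighted mean of the identity and a reflection, and multiply out the sweep. The terms containing exactly one reflection do not depend on the order, and these terms alone force a contraction. Both directions of the theorem then follow from the triangle inequality and the trace of one matrix.

## 1. Introduction

A serial program for successive over-relaxation (SOR) visits the unknowns in an order fixed by its author. On a parallel machine the order is partly decided by the timing of the processors, and may be different in every sweep. One therefore wants a convergence guarantee that does not refer to the order. Leland and Rollett [7] give one for positive definite systems, and results of this kind go back to the free steering theory of Ostrowski [8] and Schechter [10].

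This note concerns the proof. The arguments known to us first compute the energy lost in each relaxation. They must then combine these losses, which are measured at different intermediate vectors that depend on the order. We avoid both stages by observing that every sweep contains the same fixed multiple of Cimmino's average of reflections [4].

## 2. Algorithm and convergence theory

For the five point Laplace equation, relaxing a meshpoint means the assignment

$$
y_{j,k}\leftarrow(1-\omega)\,y_{j,k}+\frac{\omega}{4}\,\bigl[y_{j-1,k}+y_{j+1,k}+y_{j,k-1}+y_{j,k+1}\bigr].
$$

For a general $n\times n$ system $Ax=b$ with current approximation $y$, relaxing unknown $i$ means

$$
y\leftarrow y+\omega\,\frac{(b-Ay)_i}{a_{ii}}\,u_i, \tag{1}
$$

where $u_i$ is the $i$th coordinate vector and $\omega$ is a real constant. A *sweep* applies (1) once for each $i$. Thus a neighbour contributes its new value if it has already been relaxed in this sweep, and its old value otherwise. AOR is a succession of sweeps in arbitrary orders, which is the iteration analysed in [7]. It *converges* if $y\to x$ for every starting vector and every sequence of orders.

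Throughout we use the inner product $\langle e,f\rangle=f^TAe$, its norm $\|\cdot\|$, and the induced operator norm. We write $D$ for the diagonal of $A$ and $\lambda$ for the least eigenvalue of $D^{-1}A$. The strategy is to regard $\omega=0$ as doing nothing and $\omega=2$ as a reflection. The interval $0<\omega<2$ then consists of the proper averages of these two isometries.

**Theorem 2.1.** *Let $A$ be real, symmetric and positive definite. Then AOR converges if and only if $0<\omega<2$. For such $\omega$ and $n\ge2$, every sweep multiplies the norm of the error by at most*

$$
1-\omega\,(1-\omega/2)^{n-1}\lambda<1. \tag{2}
$$

**Proof.** The map

$$
S_ie=e-2\,\frac{\langle e,u_i\rangle}{\langle u_i,u_i\rangle}\,u_i=e-2\,\frac{(Ae)_i}{a_{ii}}\,u_i
$$

is the reflection along $u_i$, so it preserves the norm. Put $p=\omega/2$ and $q=1-p$. By (1), relaxing unknown $i$ multiplies the error $e=y-x$ by $qI+pS_i$.

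If $\omega\notin(0,2)$, then $pq\le0$, so $\|qe+pS_ie\|\ge\bigl||q|-|p|\bigr|\,\|e\|=\|e\|$. A nonzero error therefore never tends to zero.

Now let $0<\omega<2$. If $n=1$, a sweep multiplies the error by $1-\omega$ and we are done, so let $n\ge2$. Multiply out the matrix $M$ of a sweep, which is the product of the $n$ factors $qI+pS_i$ in some order. The result is a sum of isometries with positive weights totalling $(q+p)^n=1$. Whatever the order, the terms with exactly one reflection are $wS_1,\dots,wS_n$, where $w=pq^{n-1}$. Since $S_1+\dots+S_n=nI-2D^{-1}A$, the triangle inequality gives

$$
\|M\|\le w\,\|nI-2D^{-1}A\|+(1-nw). \tag{3}
$$

The matrix $D^{-1}A$ is self-adjoint and positive definite in our inner product, because $\langle D^{-1}Ae,f\rangle=(Af)^TD^{-1}(Ae)$. Its $n\ge2$ eigenvalues are thus positive, and they add up to its trace $n$, so they lie in $[\lambda,n-\lambda]$. Hence the norm on the right of (3) is at most $n-2\lambda$, and $\|M\|\le1-2w\lambda$. This is (2), and convergence follows. $\square$

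**Corollary 2.2.** *Theorem 2.1 also holds for complex Hermitian positive definite $A$, with $\omega$ real.*

**Proof.** Replace transposes by conjugate transposes. $\square$

Point relaxation arranged by subdomains is a case of Theorem 2.1. So is a multi-colour scheme, since unknowns of one colour are uncoupled and may be relaxed together or in turn with the same result. Block SOR, which solves exactly with the diagonal blocks of $A$, is not just a reordering of point SOR, but the same expansion covers it.

**Corollary 2.3.** *Let $A$ be Hermitian positive definite and $\omega$ real. Multi-colour SOR, and block SOR for a fixed partition of the unknowns, converge if and only if $0<\omega<2$. The colours or blocks may be taken in a different order in each sweep.*

**Proof.** Colours are a special case of blocks. Suppose there are $k$ blocks, and let $P_i$ be the projection, orthogonal in our inner product, onto the vectors supported in block $i$. Relaxing that block multiplies the error by $I-\omega P_i=qI+pS_i$, where $S_i=I-2P_i$ is again an isometry. Necessity and the case $k=1$ follow as before. For $k\ge2$ and $0<\omega<2$, the expansion gives

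$$
\|M\|\le1-pq^{k-1}\bigl(k-\|S_1+\dots+S_k\|\bigr), \tag{4}
$$

so it suffices to show that $\|S_1+\dots+S_k\|<k$. If not, some unit vector $e$ gives equality in the triangle inequality, which forces $S_1e=\dots=S_ke$. The vectors $P_ie$ are then equal and have disjoint supports, so they all vanish. But then $e$ is orthogonal to every $u_j$, a contradiction. $\square$

The factor (2) is not meant for predicting iteration counts. Its distance from 1 is exponentially small in $n$, and for large $n$ the bounds of Oswald and Zhou [9] are far better. With few colours the loss is mild. For a red-black ordering, changing the signs of the black unknowns shows that $D^{-1}A$ is similar to $2I-D^{-1}A$. Its eigenvalues therefore lie in $[\lambda,2-\lambda]$, and (4) gives $\|M\|\le1-\omega(1-\omega/2)\lambda$. For Gauss–Seidel on the unit square with mesh width $h$, this is $\cos^2(\pi h/2)$, whose distance from 1 has the correct order $h^2$.

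The earlier proofs known to us start from the energy identity for one relaxation,

$$
\|e_{\rm new}\|^2=\|e\|^2-\omega(2-\omega)\,\frac{|(Ae)_i|^2}{a_{ii}}, \tag{5}
$$

or from its form for a whole sweep. They then finish in one of three ways.

- Leland and Rollett [7], and Oswald and Zhou [9], permute and split the matrix, invert a triangular factor and estimate its norm.
- One can sum (5) to show that the corrections tend to zero, and then compare residuals taken at different moments of a sweep.
- The shortest argument we know is folklore, and belongs to the theory of paracontracting matrices (see [2]). By (5), a sweep that preserves the norm of $e$ leaves $e$ fixed at every step, so $Ae=0$. Compactness of the unit sphere then gives $\|M\|<1$ for each order, and one takes the maximum over the finitely many orders.

The last two arguments are brief, but as they stand they give no contraction factor. The proof of Theorem 2.1 gives one, while dispensing with the identity (5), the intermediate vectors of the sweep, the compactness argument and the maximum over orders. This is the sense in which it is simpler. Besides the triangle inequality, it needs only the eigenvalues of one self-adjoint matrix that does not depend on the order.

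The separate ingredients are not new. Writing a relaxed projection as an average of the identity and a reflection is standard [1]. The mean of the reflections is Cimmino's iteration [4], and the trace estimate for its norm appears, for row reflections, in Steinerberger [11, Section 2]. Extracting a common part from a family of averages is Doeblin's device from the theory of Markov chains. Sharper comparisons between products and means of projections, obtained from losses of squared norm, are given by Gaitonde and Mossel [5] and Kwon [6]. Our contribution is the step (3), which finds Cimmino's iteration inside every sweep. We have not seen it used elsewhere.

## 3. Parallel implementation

Theorem 2.1 does not require a global barrier between sweeps. Suppose the $(m+1)$st relaxation of each unknown reads the $m$th or $(m+1)$st values of its neighbours. Suppose also that, of any two coupled unknowns, one completes this relaxation first and the other uses the result. Listing the $(m+1)$st relaxations by time of completion then gives a sweep in the sense of Section 2, with the same arithmetic.

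A condition of this kind is needed. The informal description of AOR in [7] allows a choice between old and new data, and identifies this with a choice of order. If two coupled unknowns both read old values, there is no corresponding order and convergence can fail. For example, take the five point scheme with two adjacent interior points, so that

$$
A=\begin{pmatrix}4&-1\\-1&4\end{pmatrix}.
$$

Relaxing both points from old values multiplies the error $(1,-1)^T$ by $1-5\omega/4$, so the iteration diverges for $8/5<\omega<2$. Stale data of this kind belong to the chaotic relaxation theory of Chazan and Miranker [3], which needs hypotheses beyond positive definiteness.

On the other hand, fast processors may repeat their work, provided every relaxation uses current values. Let $n\ge2$ and $0<\omega<2$, and take any $N$ consecutive relaxations that include every unknown. In the expansion of their product, each $S_i$ occurs with weight at least $pq^{N-1}$. Hence (3) holds with $w=pq^{N-1}$, and the norm of the error is multiplied by at most $1-\omega(1-\omega/2)^{N-1}\lambda$.
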